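# Limits of Post-Hoc Selective Classification for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is usually built by adding a rejection rule to a network trained at full coverage. Geifman and El-Yaniv suggested that optimal performance requires training the two together. We quantify this gap for ReLU networks that nearly minimize a population loss under a bound on the product of their Frobenius norms. Suppose some admissible network has zero selective risk after its softmax response rejects a fraction $\rho$ of the inputs. Under margin-loss training, we determine the exact worst-case coverage of the best post-hoc rule at every risk target below $\rho$. It tends to $\max(0,1-2\rho)$ with the target. Under cross-entropy training the worst-case coverage is zero. Our examples use many classes, work at every fixed depth with unlimited width, and tolerate a polynomially larger norm bound. We also show that, under cross-entropy with weak weight decay, softmax response turns the risk $r$ of a cheaply representable selective classifier into $O(1/\log(1/r))$, for fixed coverage and number of classes. With one hidden layer, no rule based on the network's activations has a better worst-case leading constant.

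## 1 Introduction

A classifier that may abstain has two things to learn: what to predict, and when to predict it. The subject goes back to Chow [4], and its risk-coverage formulation is due to El-Yaniv and Wiener [6]. For deep neural networks (DNNs), Geifman and El-Yaniv [8] separated the two tasks. They take a trained classifier $f$, rank inputs by softmax response (SR) or MC-dropout, and choose a threshold with their SGR algorithm. They left open whether better mechanisms exist for a given $f$, and singled out joint training of $f$ and the selection function as the main challenge. They also noted that they knew of no rigorous explanation for SR.

The later empirical evidence is mixed. SelectiveNet [9] reports gains from joint training, while Feng et al. [7] find that SR outperforms dedicated selection heads. On the theoretical side, Cortes et al. [5] show that confidence thresholds can be suboptimal for restricted hypothesis classes. Rabanser and Papernot [15] decompose the distance to an ideal selector into several sources of error.

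The closest separation we know is that of Charusaie et al. [3], for deferral to an expert. They show that two-stage training can lose $1/(d+1)$ for a classifier class of VC dimension $d$, a bound that vanishes as the network grows. Convex losses are known to fail badly for linear classifiers [1, 13], but a wide network can fit a few troublesome points separately. Indeed, Błasiok et al. [2] show that loss-optimal networks of most sizes are multicalibrated with respect to small networks. One might therefore expect depth and spare capacity to make joint training unnecessary.

In this paper we show that they need not. For every depth, we construct $k$-class problems on which joint training succeeds with norm $k^{0.76}$, while full-coverage training with any norm bound from $k^{0.76}$ to $k^{0.87}$ loses a constant amount of coverage. The width is unrestricted, and the post-hoc rule may know the distribution. For the margin loss we find the worst-case coverage exactly (Theorem 4.1). For example, at a 2% risk target, a jointly chosen pair can cover 49% of the domain without error while every post-hoc rule covers almost none of it. For cross-entropy, 49% can be replaced by any number below 100% (Theorem 4.2).

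Both examples come from a transfer theorem, which embeds any finite one-dimensional problem so that norm-bounded DNNs act on it almost as linear classifiers. We then consider weight decay weak enough that the network can afford to copy the jointly chosen pair. In that regime we prove a guarantee for SR at every depth, and show that it is asymptotically sharp for one hidden layer (Theorems 5.1 and 5.2).

## 2 Problem Setting

Let $P$ be a distribution over pairs $(x,y)$, with $x$ in a bounded subset of a Euclidean space and $y$ one of $k$ classes. A *selective classifier* is a pair $(f,g)$, where $f$ is a classifier and $g(x)\in[0,1]$ is the probability of accepting $x$. Its *coverage* is $E[g]$ and its *selective risk* is $E[g\,\mathbf 1\{f\ne y\}]/E[g]$. For a risk target $r^*$, the *best post-hoc coverage* of $f$ is

$$\phi^*(f,r^*)=\sup\{E[g]:\ E[g\,\mathbf 1\{f\ne y\}]\le r^*E[g]\}.$$

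A procedure that meets the target with probability $1-\delta$, as required in [8], has coverage at most $\phi^*(f,r^*)$ with that probability. This holds for every sample size and every confidence-rate function.

A network of depth $L\ge2$ has weight matrices $W_1,\dots,W_L$, arbitrary biases, and a ReLU after every layer but the last. Its output $z(x)\in\mathbb R^k$ defines the classifier $f_z=\arg\max_j z_j$, with ties broken arbitrarily. Its SR is the largest coordinate of $\operatorname{softmax}z(x)$. We write

$$\|z\|=\prod_{l}\|W_l\|_F,\qquad \Omega(z)=\sum_l\|W_l\|_F^2,$$

and let $\mathcal N(L,B)$ be the set of depth-$L$ networks, of all widths, with $\|z\|\le B$.

For full-coverage training we use the *margin loss* or the *cross-entropy*,

$$\ell(z,y)=\min\Big\{1,\big(1-z_y+\max_{j\ne y}z_j\big)_+\Big\}\qquad\text{or}\qquad \ell(z,y)=\ln\sum_je^{z_j}-z_y .$$

Both are 2-Lipschitz in the sup norm, and neither increases when classes other than $y$ are deleted. Let $\ell_P(z)$ be the expected loss. A network is *$\varepsilon$-optimal* in a class if its expected loss is within $\varepsilon$ of the infimum over that class.

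A network is a *$\rho$-witness* if thresholding its SR at $0.99$ gives zero selective risk and coverage at least $1-\rho$. If a class contains a $\rho$-witness, then optimal joint training in that class attains coverage at least $1-\rho$ at every risk target.

## 3 From Linear Classifiers to Deep Networks

In this section we develop the general construction. We begin with three lemmas that control a single hidden unit.

Let $\mathcal A_1$ be the set of affine functions with gradient of norm at most 1, and define

$$\mathcal H_l=\{p_+:p\in\mathcal A_l\},\qquad \mathcal A_{l+1}=\Big\{b+\sum_mc_mh_m:\ b\in\mathbb R,\ h_m\in\mathcal H_l,\ \sum_m|c_m|\le1\Big\},$$

where the sums are finite. All these functions are 1-Lipschitz and piecewise affine. Up to additive constants, the units in layer $l$ of any network have the form

$$\beta_mh_m,\qquad h_m\in\mathcal H_l,\quad \beta_m\ge0,\quad \|\beta\|_2\le\|W_1\|_F\cdots\|W_l\|_F. \tag{1}$$

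This follows by induction. A unit with incoming weights $w$ has scale $\sum_m|w_m|\beta_m\le\|w\|_2\|\beta\|_2$, and the ReLU is positively homogeneous.

Throughout, $\xi_1,\dots,\xi_n$ are independent uniform signs.

**Lemma 3.1 (symmetrization and contraction; Ledoux and Talagrand [12]).** *For independent bounded processes $X_i(h)$,*
$$E\sup_h\sum_i\big(X_i(h)-EX_i(h)\big)\le2E\sup_h\Big|\sum_i\xi_iX_i(h)\Big|.$$
*For bounded $T\subset\mathbb R^n$ and a $K$-Lipschitz function $\psi$ with $\psi(0)=0$,*
$$E\sup_{t\in T}\Big|\sum_i\xi_i\psi(t_i)\Big|\le2K\,E\sup_{t\in T}\Big|\sum_i\xi_it_i\Big|.$$

The next lemma is the standard layer-peeling bound (see [10]), adapted to unbounded biases.

**Lemma 3.2.** *If $\|x_i\|_2\le\sqrt2$ for all $i$, then $E\sup_{h\in\mathcal H_l}\big|\sum_i\xi_i(h(x_i)-h(0))\big|\le5^l\sqrt{2n}$.*

**Proof.** Denote the left side by $\mathcal R(\mathcal H_l)$. We have $\mathcal R(\mathcal A_1)\le\sqrt{2n}$ and $\mathcal R(\mathcal A_{l+1})=\mathcal R(\mathcal H_l)$.

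Write $h=(\tilde p+b)_+$ with $\tilde p(0)=0$. Since $|\tilde p(x_i)|\le\sqrt2$, clipping $b$ to $[-\sqrt2,\sqrt2]$ leaves every $h(x_i)-h(0)$ unchanged. Contraction then gives
$$\mathcal R(\mathcal H_l)\le2\big(\mathcal R(\mathcal A_l)+\sqrt{2n}\big)+\sqrt{2n},$$
and the claim follows by induction. $\square$

For a continuous piecewise affine function on $[0,1]$ with successive slopes $\sigma_1,\dots,\sigma_M$, put $\sigma_0=\sigma_{M+1}=0$ and $V=\sum_{j=0}^M|\sigma_{j+1}-\sigma_j|$. Nakhleh and Nowak [14] show that norm bounds control such second-order variation at every depth. We prove the version we need.

**Lemma 3.3.** *For $h\in\mathcal H_l$ and fixed $u$, the function $t\mapsto h(u,t)$ on $[0,1]$ has $V\le2$.*

**Proof.** The claim holds on $\mathcal A_1$, and $V$ is a seminorm that vanishes on constants. It therefore suffices to show $V(p_+)\le V(p)$.

Refine the pieces so that, in the interior of each, either $p>0$ or $p\le0$. Passing to $p_+$ sets the slopes to zero on each maximal run of pieces of the second kind. The slope $\sigma$ preceding such a run is at most 0, and the slope $\sigma'$ following it is at least 0. The new variation across the run is $\sigma'-\sigma$, and the old variation was at least this large. $\square$

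A *template* is a distribution $Q$ over pairs $(s,j)$, where $s$ lies in a finite set $S\subset\mathbb R$ and $j$ is one of $q\ge2$ classes. For an affine map $v:\mathbb R\to\mathbb R^q$, let
$$\operatorname{ex}(v)=\ell_Q(v)-\mathrm{opt},$$
where $\mathrm{opt}$ is the infimum of $\ell_Q$ over affine maps. We embed $n$ copies of $Q$, each with its own classes.

**Theorem 3.4 (transfer).** *Fix $L$ and $Q$. Let $D$ be a multiple of 4, $n=2^D$ and $k=nq$. There are distinct points $x_i(s)\in\mathbb R^{D+1}$ of norm at most $\sqrt2$, for $i\le n$ and $s\in S$, with the following properties.*

*(a) For each fixed affine $v$ there is a depth-$L$ network $z^v$ with $\|z^v\|\le k^{3/4+o(1)}$ such that*
$$z^v_{(i,j)}(x_i(s))=v_j(s),\qquad z^v_{(i',j)}(x_i(s))\le-n^{1/4}\quad(i'\ne i).$$

*(b) For every depth-$L$ network $z$ there are affine maps $v^1,\dots,v^n$ such that*
$$\epsilon_i=\max_{s\in S,\,j}\big|z_{(i,j)}(x_i(s))-v^i_j(s)\big|\qquad\text{satisfy}\qquad\frac1n\sum_i\epsilon_i\le C\|z\|\,n^{-7/8}.$$
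*Here $C$ depends only on $L$ and $Q$.*

**Proof.** Rescale so that $S\subset[0,1]$. Let $J=n^{1/4}$, and let $u_1,\dots,u_n$ enumerate $\{\pm D^{-1/2}\}^D$. For offsets $\tau_i\in\{0,\dots,J-1\}$, to be chosen below, set
$$x_i(s)=\big(u_i,(\tau_i+s)/J\big),\qquad s\in[0,1].$$

*(a)* Choose $K$ so that $|v_j(0)|+|v_j'|\le K$ for all $j$. Put $A=(K+1)JD/2$ and
$$z^v_{(i,j)}(u,t)=v_j(Jt-\tau_i)+A(\langle u_i,u\rangle-1).$$
Since $\langle u_i,u_{i'}\rangle\le1-2/D$ for $i'\ne i$, these logits are as claimed. Their weight matrix has norm at most $\sqrt k(A+KJ)$. Use identity matrices in the first $L-1$ layers, with a bias that keeps the coordinates nonnegative. This multiplies the norm by $(D+1)^{(L-1)/2}=k^{o(1)}$.

*(b)* Fix $s\in S$. For $h\in\mathcal H_{L-1}$ define
$$d_i(h)=J\big[h(x_i(s))-(1-s)h(x_i(0))-s\,h(x_i(1))\big].$$
This is $s(1-s)$ times the difference of two average slopes inside the window $(\tau_i/J,(\tau_i+1)/J)$. By Lemma 3.3, the sum of $|d_i(h)|$ over the $J$ possible offsets is at most 2.

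Draw the offsets independently and uniformly. Then $|d_i(h)|\le2$ and $E\,d_i(h)^2\le4/J$. The square is 4-Lipschitz on $[-2,2]$, so Lemma 3.1 gives
$$E\sup_h\sum_id_i(h)^2\le\frac{4n}J+16\,E\sup_h\Big|\sum_i\xi_id_i(h)\Big|\le\frac{4n}J+32J\cdot5^{L-1}\sqrt{2n}.$$
The last step is Lemma 3.2, since the three coefficients in $d_i$ sum to zero and have absolute sum $2J$. Summing over $S$, we can fix offsets for which
$$\sum_id_i(h)^2\le C_1n^{3/4}\qquad\text{for all }h\in\mathcal H_{L-1}\text{ and }s\in S. \tag{2}$$

Let $v^i_j$ be the affine function that agrees with $z_{(i,j)}(x_i(s))$ at $s=0$ and $s=1$. By (1), Cauchy–Schwarz and (2), for each $s\in S$,
$$\begin{aligned}\sum_{i,j}\big|z_{(i,j)}(x_i(s))-v^i_j(s)\big|&\le\frac1J\sum_{i,j,m}\big|(W_L)_{(i,j),m}\big|\,\beta_m|d_i(h_m)|\\&\le\frac{\|W_L\|_F}J\Big(q\sum_m\beta_m^2\sum_id_i(h_m)^2\Big)^{1/2}\le\sqrt{qC_1}\,\|z\|\,n^{1/8}.\end{aligned}$$
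Sum over $S$ and divide by $n$. $\square$

The *lift* of $Q$ is the distribution $P$ of $(x_i(s),(i,j))$, where $i$ is uniform and, independently, $(s,j)\sim Q$. Since $ke^{-n^{1/4}}\to0$, the loss and SR values of $z^v$ under $P$ converge to those of $v$ under $Q$.

**Corollary 3.5.** *Fix $L$, $Q$, either loss, and $\varepsilon>0$. For all large $n$, if $k^{0.76}\le B\le k^{0.87}$ and $z$ is $\varepsilon$-optimal in $\mathcal N(L,B)$ for the lift, then*
$$\frac1n\sum_i\epsilon_i\le\varepsilon,\qquad\frac1n\sum_i\operatorname{ex}(v^i)\le5\varepsilon.$$

**Proof.** The first bound follows from $0.87<7/8$. Fix $v$ with $\operatorname{ex}(v)<\varepsilon$. For large $n$, comparison with $z^v$ gives $\ell_P(z)\le\mathrm{opt}+3\varepsilon$. In each copy, delete the classes of the other copies and replace the remaining logits by $v^i$. This increases the loss on copy $i$ by at most $2\epsilon_i$. $\square$

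## 4 Coverage of Post-Hoc Rejection

We now apply the construction to each of the two losses.

### 4.1 Training with the Margin Loss

For $0<r^*<\rho$, define
$$\Phi(\rho,r^*)=\begin{cases}\big(\sqrt{1-2\rho+\rho r^*}+\sqrt{\rho r^*}\big)^2,&\text{if }\rho\le1/(2-r^*);\\[2pt]0,&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** *Let $L\ge2$ and $0<r^*<\rho<1$, and use the margin loss.*

*(a) For every $P$ and $B$, if $\mathcal N(L,B)$ contains a $\rho$-witness, then every $\varepsilon$-optimal $z\in\mathcal N(L,B)$ satisfies*
$$\phi^*(f_z,r^*)\ge\Phi(\rho+\varepsilon,r^*).$$

*(b) For every $\alpha>0$ there are $\varepsilon>0$ and, for arbitrarily large $k$, a $k$-class distribution on the ball of radius $\sqrt2$ in dimension $O(\log k)$ with the following properties. The class $\mathcal N(L,k^{0.76})$ contains a $\rho$-witness. For every $B\in[k^{0.76},k^{0.87}]$, every $\varepsilon$-optimal $z\in\mathcal N(L,B)$ satisfies*
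$$\phi^*(f_z,r^*)\le\Phi(\rho,r^*)+\alpha.$$

**Proof.** Write $r=r^*$ and $\mu_0=1-2\rho+\rho r$. If $\mu_0\ge0$, then for $u>0$,
$$\Psi(u):=\frac{(\mu_0+\rho u)(r+u)}u=\mu_0+\rho r+\rho u+\frac{\mu_0r}u\ \ge\ \Phi(\rho,r). \tag{3}$$
The bound is approached as $u\to\sqrt{\mu_0r/\rho}$, and this value is less than $1-r$ because $r<\rho$. Also, $\Psi(1-r)=(1-\rho)/(1-r)<1$.

*(a)* The witness has margin at least $\ln99>1$ wherever it accepts, so its margin loss is at most $\rho$. Hence $f=f_z$ has error at most $\rho+\varepsilon$. Rename $\rho+\varepsilon$ as $\rho$, and assume $\mu_0\ge0$, since otherwise there is nothing to prove.

Rejecting further inputs at random turns the witness into a zero-risk pair $(f^\circ,g^\circ)$ of coverage exactly $1-\rho$. Put
$$g_1=g^\circ\mathbf 1\{f=f^\circ\},\qquad g_2=1-g^\circ,\qquad g_3=g^\circ\mathbf 1\{f\ne f^\circ\}.$$
The classifier $f$ is always right under $g_1$ and always wrong under $g_3$. Let $\mu=E[g_1]$, and let $\eta$ be the risk of $(f,g_2)$. The accuracy of $f$ is then $\mu+\rho(1-\eta)\ge1-\rho$.

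If $f$ has error at most $r$, accept everything. Otherwise there are two cases.

- Suppose $g_1+g_2$ has risk at most $r$. Add a fraction of $g_3$ to make the risk exactly $r$. All correct predictions are accepted, so the coverage is at least $(1-\rho)/(1-r)=\Psi(1-r)$.
- Suppose $g_1+g_2$ has risk above $r$. Then $u=\eta-r>0$, $\mu r<\rho u$, and $\mu\ge\mu_0+\rho u$. The rule $g_1+\frac{\mu r}{\rho u}g_2$ has risk $r$ and coverage $\mu(r+u)/u\ge\Psi(u)$.

In both cases (3) gives the claim.

*(b)* Choose $u\in(0,1-r)$, $\eta=r+u$ and $\mu\in[0,1-\rho)$ such that
$$\mu>\mu_0+\rho u,\qquad \frac{\mu\eta}{\eta-r}\le\Phi(\rho,r)+\frac\alpha2. \tag{4}$$
If $\mu_0<0$, take $\mu=0$ and $u$ small. Otherwise take $u$ nearly optimal in (3), and $\mu$ slightly above $\mu_0+\rho u$.

Put $w=1-\rho-\mu$ and $w'=\rho(1-\eta)$. The first inequality in (4) says that $w<w'$, so $\Delta=w'-\max(w,w'/2)$ is positive.

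For an integer $N\ge\max(2,1/(1-\eta))$, the template has classes $0,\dots,N$ and $N$ extra classes:

| Position | Mass | Label |
|---|---|---|
| $0$ | $\mu$ | $0$ |
| $j$, for $1\le j\le N$ | $w/N$ | $j$ |
| $N+j$, for $1\le j\le N$ | $\rho/N$ | $j$ with probability $1-\eta$, otherwise a uniform extra class |

Let $P$ be its lift.

*The witness.* Take $v_j(s)=M(2js-j^2)$, using $j=N+1$ for every extra class. At each position $0,\dots,N$ the true class leads by at least $M$. At the other positions the extra classes tie for the lead. For a large fixed $M$ and large $n$, the network $z^v$ is thus a $\rho$-witness of norm at most $k^{0.76}$.

*Nearly optimal affine maps.* Call $1-\ell_Q(v)$ the gain of $v$. A gain of $\mu+w'$ is attained by $v_0=0$ and $v_j(s)=2(N+j)s-(N+j)^2$, with logit $-1$ for the extra classes.

Now let $v$ be arbitrary. Call $j\in\{1,\dots,N\}$ *captured* if it leads all other classes by at least $1/2$ at position $N+j$. Let $\nu(v)$ be the fraction of these classes that are not captured.

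An example contributes to the gain only if its label leads strictly. Class 0 therefore contributes at most $\mu$, and the extra classes at most $1/N$ in total. Each class leads strictly on an interval, and all the intervals $[j,N+j]$ contain $N$. So at most one class leads at both of its positions, and we bound its contribution at the first by $1/N$. Apart from this, a captured class contributes at most $w'/N$ and an uncaptured class at most $(w'-\Delta)/N$. Consequently,
$$\nu(v)\le\frac{\operatorname{ex}(v)+2/N}{\Delta}. \tag{5}$$

If $j'<j$ are both captured, then $v_{j'}-v_j$ is at least $1/2$ at $N+j'$ and at most $-1/2$ at $N+j$. It is therefore decreasing, and is at least $1/2$ at position $j$. Thus every captured class $j$ except the smallest loses by at least $1/2$ at position $j$.

*Post-hoc coverage.* In each copy with $\epsilon_i<1/4$, the classifier $f_z$ inherits these errors from $v^i$. Let $\zeta$ be the total mass of the points $x_i(j)$, $1\le j\le N$, at which $f_z$ is right. Corollary 3.5, Markov's inequality and (5) give
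$$\zeta\le\frac{5\varepsilon+2/N}\Delta+\frac1N+4\varepsilon.$$
Outside a set of mass $\mu+\zeta$, the conditional error of $f_z$ is at least $\eta$. Any $g$ with risk at most $r$ therefore satisfies $\eta(E[g]-\mu-\zeta)\le rE[g]$, that is,
$$E[g]\le\frac{(\mu+\zeta)\eta}{\eta-r}.$$
By (4), this is at most $\Phi(\rho,r)+\alpha$ once $N$ is large and $\varepsilon$ is small. Both are fixed before $n$ grows. $\square$

As $r^*\to0$, we have $\Phi\to\max(0,1-2\rho)$. In this limit a witness can halve the rejection rate of the best post-hoc rule, and can do no better. Table 1 evaluates the formula at the 2% target highlighted in [8].

**Table 1:** Worst-case coverage of the best post-hoc rule for $r^*=0.02$.

| Witness coverage $1-\rho$ | 0.90 | 0.80 | 0.70 | 0.60 | 0.50 | 0.49 |
|---|---|---|---|---|---|---|
| $\Phi(\rho,0.02)$ | 0.884 | 0.706 | 0.511 | 0.298 | 0.040 | 0 |

### 4.2 Training with Cross-Entropy

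Cross-entropy has no guarantee like Theorem 4.1(a). Our template uses the sensitivity of convex losses to distant points, as in [1, 13].

**Theorem 4.2.** *Let $L\ge2$ and $\rho,r^*,\alpha\in(0,1)$, and use cross-entropy. There are $\varepsilon>0$ and, for arbitrarily large $k$, a $k$-class distribution on the ball of radius $\sqrt2$ in dimension $O(\log k)$ with the following properties. The class $\mathcal N(L,k^{0.76})$ contains a $\rho$-witness. For every $B\in[k^{0.76},k^{0.87}]$, every $\varepsilon$-optimal $z\in\mathcal N(L,B)$ satisfies $\phi^*(f_z,r^*)\le\alpha$.*

**Proof.** By decreasing $\rho$, we may assume $2\rho\le\alpha(1-r^*)$. Let $T=2/\rho$ and $q=4$. The template has positions $-T,-1,1,T$, with labels $1,2,1,2$ respectively. Each outer position has mass $\rho/2$, and each inner position has mass $(1-\rho)/2$.

The map $v(s)=10\,(s,\,-s,\,2s-T,\,-2s-T)$ is right with margin at least 10 at $\pm1$, and has a tie for the lead at $\pm T$. Hence $z^v$ is a $\rho$-witness for the lift when $n$ is large.

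Encode labels 1 and 2 as $\sigma=1$ and $\sigma=-1$, and let $G(w,b)=E\ln(1+e^{-\sigma(ws+b)})$. If $v_1-v_2=ws+b$, then $\ell_Q(v)\ge G(w,b)$. Lowering the other two logits shows that $\mathrm{opt}=\inf G$.

The function $G$ is strictly convex, and it tends to infinity in every direction because the labels alternate. It is even in $b$, and $\partial_wG(0,0)=(1+\rho)/2>0$. Its unique minimizer therefore has $b=0$ and $w<0$. So there is $\gamma>0$ such that, whenever $\operatorname{ex}(v)\le\gamma$, the true class loses by at least $\gamma$ at both inner positions.

By Corollary 3.5, all but a fraction $7\varepsilon/\gamma$ of the copies have $\operatorname{ex}(v^i)\le\gamma$ and $\epsilon_i<\gamma/2$. In those copies $f_z$ errs at both inner positions. Taking $\varepsilon=\rho\gamma/7$ makes its accuracy at most $2\rho$. Hence $\phi^*(f_z,r^*)\le2\rho/(1-r^*)\le\alpha$. $\square$

The same failure occurs under weight decay. Let
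$$F_\lambda(z)=\ell_P(z)+\lambda\,\Omega(z),$$
with $\ell$ the cross-entropy, and take $\lambda=k^{-1.6/L}$. Suppose $z$ minimizes $F_\lambda$ to within $\varepsilon$ over depth-$L$ networks. Comparison with the zero network gives $\|z\|\le(\Omega(z)/L)^{L/2}\le k^{0.8+o(1)}$. After its layer norms are balanced, $z^v$ has penalty $\lambda L\|z^v\|^{2/L}=o(1)$, so $\ell_P(z)\le\mathrm{opt}+3\varepsilon$. These two bounds are all that the proof of Corollary 3.5 uses.

## 5 Confidence-Rate Functions under Weak Weight Decay

We next let $\lambda$ be small enough that a given selective classifier can be added to the network cheaply. Let $e_j$ denote the $j$th coordinate vector. A network $\pi$ *encodes* $(f^\circ,g^\circ)$ if $\pi(x)=g^\circ(x)\,e_{f^\circ(x)}$ almost surely.

Call $z$ *$\varepsilon$-trained* if both of the following hold:

- It minimizes $F_\lambda$ to within $\varepsilon$ over depth-$L$ networks of all widths.
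- Multiplying its output layer by a factor in $[0,1]$ does not decrease $F_\lambda$.

Such networks exist for every $\varepsilon>0$, and exact minimizers are 0-trained. Define $\omega_k>0$ by
$$\omega_k\,e^{1+\omega_k}=k-1.$$
Thus $\omega_2\approx0.278$, and $\omega_k\le\ln k$.

The next proof combines the idea of adding a small subnetwork to a loss minimizer [2] with the optimality condition for temperature scaling [11].

**Theorem 5.1 (SR guarantee).** *Suppose a depth-$L$ network $\pi$ encodes a selective classifier of coverage $c>0$ and risk at most $r$. Let $z$ be $\varepsilon$-trained, let $\bar r\ge2r+2(\lambda\Omega(\pi)+\varepsilon)/c$, and let $0<2\bar r<\alpha<1$. Thresholding the SR of $z$ at $1-\bar r/\alpha$ gives coverage at least $(1-\alpha)c$ and selective risk at most*
$$\frac{(1-c)\,\omega_k+c\,\bar r\ln(ek/\bar r)}{(1-\alpha)\,c\,\ln(\alpha/\bar r-1)}.$$

**Proof.** Let $p=\operatorname{softmax}z$ and $b=1-p_{f^\circ}$. Running $z$ and $\pi$ in parallel computes $z+\pi$ at extra penalty $\lambda\Omega(\pi)$. The loss changes pointwise by
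$$\ln\big(1-b(1-e^{-g^\circ})\big)+g^\circ\mathbf 1\{f^\circ\ne y\}\le-\tfrac12bg^\circ+g^\circ\mathbf 1\{f^\circ\ne y\}.$$
Near-optimality gives $E[bg^\circ]\le c\bar r$, and the coverage bound follows from Markov's inequality.

Shrinking the output layer does not help, so the derivative of $t\mapsto\ell_P(tz)$ at $t=1$ is at most zero. Equivalently,
$$E[z_{\max}-z_y]\le E[\psi],\qquad\psi=\sum_jp_j(z_{\max}-z_j). \tag{6}$$

We bound $\psi$ in two ways. First, $(a-\omega_k)e^{-a}\le e^{-1-\omega_k}$ for all $a$. Summing over the $k-1$ gaps $a_j=z_{\max}-z_j$ of the nonleading classes gives $\sum a_je^{-a_j}\le\omega_k(1+\sum e^{-a_j})$, which says that $\psi\le\omega_k$.

Second, $\psi$ is at most the entropy of $p$, and hence at most $b\ln(ek/b)$. This function is concave and increasing on $[0,1]$. Weighting the two bounds by $1-g^\circ$ and $g^\circ$, we obtain
$$E[\psi]\le(1-c)\omega_k+c\bar r\ln(ek/\bar r).$$
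Every accepted error has $z_{\max}-z_y\ge\ln(\alpha/\bar r-1)$. Thus (6) bounds the mass of accepted errors, and dividing by the coverage completes the proof. $\square$

Fix $k$, $c<1$ and a bound on $\Omega(\pi)$, and let $\lambda,\varepsilon\le r\to0$. With $\alpha=1/\ln(1/r)$, SR attains coverage at least $(1-o(1))c$ at risk at most
$$(1+o(1))\,\frac{(1-c)\,\omega_k}{c\,\ln(1/r)}. \tag{7}$$

This is far larger than $r$. For one hidden layer, however, it cannot be improved by any *activation-based* rule, meaning a pair $(f,g)$ that depends on $x$ only through the hidden activations of $z$. Such rules include SR, MC-dropout on the hidden layer, and arbitrary new prediction and selection heads.

**Theorem 5.2 (sharpness).** *Let $L=2$, $k\ge2$ and $c,\alpha\in(0,1)$. For every sufficiently small $r$, and every $\lambda>0$ sufficiently small given $r$, there is a finitely supported distribution on $[0,2]^{2k+1}$ with the following properties. A network $\pi$ with $\Omega(\pi)=2k$ encodes a selective classifier of coverage $c$ and risk at most $r$. The objective $F_\lambda$ has minimizers. For each of them, every activation-based rule with coverage at least $\alpha$ has selective risk at least*
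$$(1-\alpha)\,\frac{(1-c)\,\omega_k}{c\,\ln(1/r)}.$$

**Proof.** We first force the network to make confident errors. We then add almost noiseless inputs on which its activations are the same as on those errors.

*A linear problem.* Put $p(a)=e^a/(e^a+k-1)$ and $M=1+\omega_k$, so that $M(1-p(M))=\omega_k$. Define $t$ by $1-p(t)=r/2$, and let $\eta=t^{-1/2}$. As $r\to0$, we have $t\sim\ln(1/r)$.

Consider the following measure of total mass $\mu+\nu=1-c$ on labeled points $s\in\mathbb R^k$. For each class $j$:

- The point $Me_j$ has mass $\mu/k$. Its label is $j$ with probability $1-\eta$, and is otherwise uniform on the other classes.
- The point $te_j$ has mass $\nu/k$. Its label is uniform on the classes other than $j$.

Choose the masses so that
$$\mu M(1-\eta-p(M))=\nu\,t\,p(t). \tag{8}$$
Then $\nu\sim(1-c)\omega_k/t$.

Use $s$ itself as the logit vector, and let $d_j=e_j-\frac1{k-1}\sum_{j'\ne j}e_{j'}$. The label distribution minus the softmax equals $(1-\eta-p(M))d_j$ at $Me_j$, and $-p(t)d_j$ at $te_j$. By (8) and $\sum_jd_j=0$, the identity is a stationary point of the cross-entropy over affine maps. The excess loss of any affine map $v$ is therefore
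$$\int\mathrm{KL}\big(\operatorname{softmax}s\ \|\ \operatorname{softmax}v(s)\big), \tag{9}$$
integrated against this measure.

*Embedding.* Fix $r$ small enough that $t\ge M$. Take a large integer $N$, and put $\gamma=\lambda\sqrt N$ and $\sigma_i=i/N$. Place $N$ equally weighted copies of the problem at
$$x_i(s)=(\sigma_i,\sigma_i^2,\dots,\sigma_i^{k+1})+\gamma\,(0,s),\qquad i=1,\dots,N.$$
Let $F^0$ be the cross-entropy integrated against this measure of mass $1-c$, plus $\lambda\Omega$.

The objective $F^0$ has a minimizer $z^0$. Indeed, after balancing each unit, Carathéodory's theorem shows that bounded width suffices on a finite support. The penalty bounds the weights, and hidden biases can be clipped as in Lemma 3.2. Every class has positive mass, so the output bias is bounded up to a common shift. Compactness now applies.

For $1\le j\le k$, let $\chi_j$ interpolate $\sigma^{j+1}$ linearly at the multiples of $1/N$ in $[0,1]$. It is convex with slopes in $[0,k+1]$, so it is a sum of ReLUs with total coefficient at most $k+1$. Number the input coordinates $x^{(0)},\dots,x^{(k)}$. The logits $(x^{(j)}-\chi_j(x^{(0)}))/\gamma$ equal $s$ at $x_i(s)$, and a network computes them on the support with $\Omega\le2k(k+2)/\gamma$. Hence the loss of $z^0$ is at most the affine optimum plus $O(N^{-1/2})$.

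No hyperplane contains $k+2$ points of the moment curve. By compactness, if $\lambda$ is small enough given $N$, no hyperplane meets $k+2$ of the balls of radius $\gamma t$ around the points $x_i(0)$. A unit with incoming weights $w\ne0$ is affine on each ball that its hyperplane misses. On the other balls it is at most $2\gamma t\|w\|_2$.

Comparison with the zero network gives $\lambda\Omega(z^0)\le\ln k$. So $z^0$ is within $\epsilon_i$ of an affine map on copy $i$, where
$$\frac1N\sum_i\epsilon_i\le\frac{(k+1)\gamma t\,\Omega(z^0)}N=O(N^{-1/2}).$$
These affine maps therefore have average excess loss $O(N^{-1/2})$. By (9) and Pinsker's inequality,
$$\frac1{Nk}\sum_{i,j}\big\|\operatorname{softmax}z^0(x_i(te_j))-\operatorname{softmax}(te_j)\big\|_1=O(N^{-1/4}). \tag{10}$$
The implied constants do not depend on $\lambda$.

*Twins.* Append $k$ input coordinates, equal to zero on all points so far. For each $(i,j)$, add the *twin* $(x_i(te_j),e_j)$, with mass $c/(Nk)$ and label distribution $\operatorname{softmax}z^0(x_i(te_j))$. This defines $P$.

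Let $\pi$ output the appended coordinates, using two identity matrices. It has $\Omega(\pi)=2k$ and encodes the rule that accepts exactly the twins and predicts $j$ on twin $(i,j)$. By (10), this rule has risk $r/2+O(N^{-1/4})$, which is at most $r$ for large $N$.

The objective $F_\lambda$ is the sum of $F^0$ and the loss on the twins. The network $z^0$, extended by zero weights, minimizes both terms. Hence $F_\lambda$ has minimizers, and each of them minimizes $F^0$. Each therefore has zero weights on the appended coordinates, since removing such weights would decrease $F^0$. So an activation-based rule treats every twin exactly as it treats the original point.

Consider the label distribution on such a pair. Up to the error in (10), its likeliest class is $j$, which has probability $c\,p(t)/(c+\nu)$. At the remaining points, any prediction errs with probability at least $\eta$, and $\eta\ge\nu/(c+\nu)$ for small $r$. Thus
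$$E[g\,\mathbf 1\{f\ne y\}]\ge\frac\nu{c+\nu}E[g]-O(N^{-1/4}).$$
Divide by $E[g]\ge\alpha$ and recall that $\nu\sim(1-c)\omega_k/\ln(1/r)$. Choosing $r$ small, then $N$ large, and then $\lambda$ small proves the theorem. $\square$

Theorem 5.1 also shows that, for $L\ge3$, polynomially larger networks overcome the example of Theorem 4.2. Its witness $z^v$ is affine on the support, with margin at least 1 on accepted points and a tie for the lead on rejected points. It is therefore encoded by the depth-3 network
$$\pi_y=\Big(1-\sum_{y'\ne y}(1-z^v_y+z^v_{y'})_+\Big)_+ .$$
Padded with identity layers, this network has $\Omega(\pi)\le k^{O(1)}$. Take $\lambda=\varepsilon=k^{-C}$ with a large constant $C$. Since $\omega_k\le\ln k$, SR then meets a given risk target at nearly the witness's coverage, and the trained network has norm $k^{O(1)}$.

## 6 Concluding Remarks

We determined how much coverage post-hoc rejection can lose against an error-free selective classifier, for norm-bounded ReLU networks of any fixed depth with an unrestricted number of classes. The worst-case coverage is $\Phi$ under the margin loss and zero under cross-entropy. Thus joint training can be necessary, as anticipated in [8], even when the rejection rule knows the distribution and the classifier has polynomially more norm to spend. Under weak weight decay and with one hidden layer, SR already has the best worst-case leading term among activation-based rules.

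These are worst-case statements about minimizers of population objectives. They do not address optimization or finite training sets, and the number of classes in Section 4 is far larger than in common benchmarks. Our construction allows a norm gap of $k^{1/8-o(1)}$, and we do not know the best exponent. The distribution in Theorem 5.2 depends on $\lambda$, and whether (7) remains sharp for deeper networks with a fixed number of classes is open.

## References

[1] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

[2] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023.

[3] M.-A. Charusaie, H. Mozannar, D. Sontag, and S. Samadi. Sample efficient learning of predictors that complement humans. *ICML*, 2022.

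[4] C. K. Chow. An optimum character recognition system using decision functions. *IRE Transactions on Electronic Computers*, 1957.

[5] C. Cortes, G. DeSalvo, and M. Mohri. Learning with rejection. *ALT*, 2016.

[6] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11:1605–1641, 2010.

[7] L. Feng, M. O. Ahmed, H. Hajimirsadeghi, and A. Abdi. Towards better selective classification. *ICLR*, 2023.

[8] Y. Geifman and R. El-Yaniv. Selective classification for deep neural networks. arXiv:1705.08500, 2017.

[9] Y. Geifman and R. El-Yaniv. SelectiveNet: A deep neural network with an integrated reject option. *ICML*, 2019.

[10] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[11] C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

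[13] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[14] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[15] S. Rabanser and N. Papernot. What does it take to build a performant selective classifier? *NeurIPS*, 2025.
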